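# Est Modus in Rebus: The Batch Size Determines How Much Data Repetition Can Help

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two gradient steps on each sample let SGD weakly recover any polynomial single-index target from nearly $d$ samples, whatever its information exponent. We determine how much of this gain survives when gradients are summed over mini-batches of size $b=d^{1+\beta}$. For every polynomial link we find the optimal sample exponent among all optimizers that train a polynomial network with $O(d)$ parameters on the correlation loss and visit each batch $d^{o(1)}$ times. The exponent is read from a Newton polygon formed by the information exponents of the powers of the link. As $\beta$ grows, it moves from the statistical query value to the correlational one. The lower bound holds under any fixed level of Gaussian label noise, with exact gradients and unlimited computation. In particular, nearly linear sample complexity for all polynomials is possible up to batch size $d$ and no further. For any $\beta>0$, some polynomials of generative exponent one require an arbitrarily large power of $d$.

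## 1 Introduction

Two integers organize the theory of Gaussian single-index models. The first is the information exponent $\ell$. It sets the cost $d^{\ell-1}$ of one-pass SGD [2] and the cost $d^{\ell/2}$ of correlational statistical queries (CSQ) [3, 4]. The second is the generative exponent $\ell^\star\le\ell$. It sets the cost $d^{\max(1,\ell^\star/2)}$ of general statistical queries (SQ), which may transform the label [5].

Data repetition connects the two. Following Dandi et al. [6], Arnaboldi, Dandi, Krzakala, Pesce and Stephan [1] proved that an extragradient step on each sample weakly recovers every polynomial target from $O(d\log^2d)$ samples. Lee et al. [7] obtained a closely related result at the same time. The explanation in [1] is that the first step writes the label into the weights and the second reads it back, which creates powers of the label.

The theorems of [1] concern single samples. Its appendix expects no loss for batch sizes up to $d^{\ell^\star/2}$, and reports experiments at batch size $2d$. However, a gradient with $d$ coordinates has no room for many more than $d$ labels. This suggests the question:

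> *When the batch outgrows the network, how much of the benefit of repetition can any optimizer retain?*

We answer it up to factors $d^{o(1)}$. Access to the $k$-th power of the label multiplies the sample size by $(b/d)^{k-1}$. The best learner changes the power that it uses as its overlap with the target grows.

The closest work is that of Tsiolis, Mousavi-Hosseini and Erdogdu [8]. They also weigh the powers of the label against each other, as a function of the learning rate of specific online algorithms. We compare the results in Section 3.2.

## 2 Setting and Main Contributions

We write $\|\cdot\|_p$ for Gaussian $L^p$ norms, $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, and $\mathrm{He}_j$ for the Hermite polynomials.

**Assumption 1.** The direction $w^\star$ is uniform on $\mathbb S^{d-1}$. Given $w^\star$, the $n$ samples are independent, with
$$y_i=h(\langle w^\star,z_i\rangle)+\tau\zeta_i,\qquad (z_i,\zeta_i)\sim\mathcal N(0,I_{d+1}).$$
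Here $h$ is a fixed nonconstant polynomial and $\tau>0$ is a fixed constant.

**Training algorithm –** Let $f(\theta,z)$ be a network with $P\ge d$ parameters. The data are split into disjoint batches of size $b$. A *visit* to a batch $B$ at a point $\theta$ returns
$$\sum_{i\in B}y_i\nabla_\theta f(\theta,z_i),$$
the exact negative gradient of the correlation loss.

A *learner* visits each batch at most $R$ times. It chooses each batch and each point by an arbitrary randomized rule based on all earlier answers, and finally outputs a unit vector $\hat w$. It may know $h$ and $\tau$. It achieves *weak recovery* if $|\langle\hat w,w^\star\rangle|$ stays bounded away from zero with probability bounded away from zero.

This model includes extragradient, sharpness-aware minimization (SAM), Lookahead, Adam, multi-epoch training on fixed batches, and full-batch training. If the look-ahead is computed separately for each sample, as in Algorithm 1 of [1], then $b=1$.

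**Regular learners –** The lower bound needs a condition that prevents gradients from isolating single samples.

**Assumption 2.** There is a deterministic family $\mathcal F$ of functions, closed under scaling, which always contains the span of the coordinates of all gradients $\nabla_\theta f(\theta,\cdot)$ queried on any one batch. With constants independent of $d$:

1. $\|F\|_p\le C_p\|F\|_2$ for all $F\in\mathcal F$ and $p<\infty$;
2. $|F(z)|\le(d+|z|)^C\|F\|_2$ for all $F\in\mathcal F$ and all $z$;
3. the sets $\{|F|\ge1\}$, $F\in\mathcal F$, have VC dimension at most $CRP$.

We call such learners *regular*.

**Lemma 1.** *If $f$ is a polynomial of bounded degree in $(\theta,z)$, every learner is regular. A learner that trains a ReLU neuron is regular if it visits each batch at two weights whose angle is bounded away from $0$ and $\pi$.*

The first case covers networks of any width and bounded depth with polynomial activations, including $h$ itself. The second covers spherical SAM with a fixed radius.

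**From two exponents to a profile –**

**Definition 1.** The *profile* of $h$ is the sequence
$$\ell_k=\min\{j\ge1:\mathbb E[h(x)^k\mathrm{He}_j(x)]\ne0\},\qquad x\sim\mathcal N(0,1).$$
The *repetition exponent* at $\beta\ge0$ is
$$\alpha(\beta)=1+\max_{0\le s\le1/2}\ \min_{k\ge1}\big[\beta(k-1)+s(\ell_k-2)\big].\tag{1}$$

Thus $\ell_1$ is the information exponent. The minimum of the $\ell_k$ is the polynomial generative exponent of [1], which is at most $2$ for polynomial links [1, 7]. By the minimax theorem,
$$\alpha(\beta)=\min_{(k,\ell)\in\mathcal P}\big[\beta(k-1)+\max(1,\ell/2)\big],$$
where the Newton polygon $\mathcal P$ is the convex hull of the points $(k,\ell_k)$. Hence $\alpha(0)=1$ is the SQ exponent. For large $\beta$, $\alpha(\beta)=\max(1,\ell_1/2)$ is the CSQ exponent.

**Theorem 1 (Informal).** *At batch size $d^{1+\beta}$, the optimal sample size among regular learners with $RP=d^{1+o(1)}$ is $d^{\max\{1+\beta,\,\alpha(\beta)\}+o(1)}$.*

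The term $1+\beta$ only says that at least one batch is needed.

**Earlier bounds –** CSQ and SQ lower bounds [3, 5] give an adversary control of the error in each answer, so they do not cover exact empirical gradients. Barzilai and Shamir [9] remove the adversary for vanilla one-pass SGD. Abbe et al. [10] show that coarsely rounded gradients are no stronger than SQ, while precise gradients of specially built models can extract samples from batches of any size.

On the positive side, Chen et al. [11] reach the SQ rate with a gradient method. Multi-pass training with $n\asymp d$ is analyzed in [6, 12, 13]. To our knowledge, none of these works gives a lower bound valid for all optimizers that reuse exact gradients.

### Summary of Main Results

- We prove a lower bound for every polynomial link and every regular learner, in terms of the batch size, the network size and the number of visits (Theorem 2).
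- We match it with an extragradient-type method that has $O(d)$ parameters and visits each batch twice (Theorem 3).
- We show that every finite profile occurs (Proposition 1). Therefore no polynomial sample bound holds uniformly over polynomial links once $b\ge d^\beta RP$ (Corollary 2).

## 3 Narrow Networks

### 3.1 Main results

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Fix $A\ge1$ and $0<\delta<1/2$. Put $D=RP$, and assume $d^\delta D\le b\le n\le d^A$. If some $\mu\in[d^{-1/2},1]$ satisfies*
$$n\le\frac{d^{2-\delta}}{D}\ \min_{k\ge1}\Big(\frac bD\Big)^{k-1}\mu^{2-\ell_k},\tag{2}$$
*then*
$$\mathbb P\big(\langle\hat w,w^\star\rangle^2\ge d^{-\delta/2}\mu\big)=O(d^{-\delta/4}).$$

**Theorem 3.** *Suppose that Assumption 1 holds, and fix $\beta\ge0$ and $\delta>0$. There is a polynomial network of bounded degree with $P=O(d)$ that has the following property. For every $b\le d^{1+\beta}$, some learner with $R=2$ uses $O(b+d^{\alpha(\beta)+\delta})$ samples and achieves $\langle\hat w,w^\star\rangle^2\to1$ in probability.*

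**Corollary 1.** *Let $b=\lfloor d^{1+\beta}\rfloor$. The infimum of the exponents $a$ for which a regular learner with $RP=d^{1+o(1)}$ achieves weak recovery from $O(d^a)$ samples equals $\max\{1+\beta,\alpha(\beta)\}$.*

For $\beta>0$, the lower bound follows from Theorem 2 with $\delta$ small and $\mu=d^{-s}$, where $s$ attains the maximum in (1). For $\beta=0$, it follows from $n\ge b$.

**Proof Sketch –** The label noise in a batch acts as Gaussian noise on the $D$ numbers that the learner reads from it. Relative to that noise, one sample shifts these numbers by a vector of length about $\varepsilon=\sqrt{D/b}$. In the likelihood ratio of this shift, $y^k$ carries the weight $\varepsilon^k$.

We use this expansion to bound the Fisher information of the run. A referee who knows $w^\star$ stops the run when the queries become too well aligned with it. Until then, each sample provides about
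$$\frac Dd\,\max_k\varepsilon^{2(k-1)}\mu^{\ell_k-1}$$
nats at most. Triggering the referee requires about $d\mu$ nats, which leads to (2).

The main difficulty is that the expansion involves noise which the referee cannot see, and on which later queries depend. We split this noise into two identically distributed halves and show one half to the referee. The learner only sees their sum, so tests on the visible half also control the hidden half.

For the upper bound, the first visit stores the labels in complex features. The second visit reads back each label with an error of size $\sqrt{b/d}$. A rotation symmetry makes all powers of this error average to zero.

### 3.2 Discussion

**Which exponents occur –**

**Proposition 1.** *Every finite sequence of positive integers is the beginning of the profile of some polynomial.*

Consider a profile beginning $(L,\dots,L,1)$, with $L\ge2$ and the $1$ in position $k\ge2$. Its generative exponent is one, and
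$$\alpha(\beta)=\min\Big\{\frac L2,\ 1+\beta(k-1)\frac{L-2}{L-1}\Big\}.$$
For the profile $(4,4,1)$ and $\beta\le3/4$, the optimal sample size is $d^{1+4\beta/3+o(1)}$. The number of batches required is then $d^{\beta/3+o(1)}$, so it *increases* with the batch size.

By contrast, $\ell_2\le2$ implies $\alpha(\beta)\le1+\beta$. This includes all Hermite links, so experiments on them cannot reveal the obstruction.

**A relay between powers –** For single-sample batch reuse with inner learning rate $\eta$, the complexity found in [8] is
$$\min_k\,(\eta d)^{-2(k-1)}d^{\max(\ell_k-1,1)}.$$
The profile and the geometric price per power both appear there. In our setting the learning rates are free, and the price is forced on every optimizer by the ratio $b/D$.

Formula (1) can also be strictly better than the best single power. For $(4,4,1)$, a single power gives the exponent $\min(2,1+2\beta)$. The optimal learner uses $y^3$ to obtain a small overlap and then continues with $y$.

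**Role of the assumptions –** Label noise is used only in the lower bound. The constructions of [10] indicate that some restriction such as Assumption 2 is needed. The network in Theorem 3 is built for the purpose, and we do not show that a standard two-layer network attains $\alpha(\beta)$ when $\beta>0$.

## 4 Wide Networks and Many Passes

Theorem 2 allows $P$ and $R$ to be polynomially large. We do not claim that it is sharp in that range, but it still rules out any uniform guarantee.

**Corollary 2.** *For every $\beta>0$ and $A\ge1$, there is a polynomial link of generative exponent one on which no regular learner with $b\ge d^\beta RP$ and $n\le d^A$ achieves weak recovery.*

*Proof.* Use the profile $(L,\dots,L,1)$ above, with $\mu=d^{-1/2}$ and $\delta=\min(\beta,1/4)$. Since $D\le d^A$, the right side of (2) is at least
$$d^{1-A}\min\{d^{(L-2)/2},\,d^{\beta(k-1)-1/2}\}.$$
This exceeds $d^A$ when $L$ and $k$ are large. ∎

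For such a link, full-batch training of a polynomial network on $n\le d^A$ samples needs more than $nd^{-\beta}/P$ iterations, whatever the optimizer. Yet the single average $n^{-1}\sum_iy_i^kz_i$ recovers $w^\star$ up to sign as soon as $n\gg d$. At large batch sizes, repeating the data is therefore much weaker than transforming the labels.

## 5 Conclusions

The gain from data repetition is controlled by the ratio between the size of a batch and the number of values read from it. For narrow networks, this ratio and the profile of the link determine the optimal sample exponent. The squared loss, noiseless labels, reshuffled batches and multi-index targets remain open.

## Appendix A. Theoretical framework

Constants $c,C$ may depend on all fixed parameters, but not on $d$, which is taken large. A quantity is *negligible* if it is $O(d^{-N})$ for every $N$.

The Hermite tensor $\mathbf H_j$ satisfies $\langle\mathbf H_j(z),w^{\otimes j}\rangle=\mathrm{He}_j(\langle w,z\rangle)$ for unit $w$. It also satisfies $\mathbb E\langle\mathbf H_j,T\rangle^2\le j!\,|T|^2$, with equality for symmetric $T$. We use Gaussian hypercontractivity: a vector-valued polynomial $F$ of degree $q$ has $\|F\|_p\le(p-1)^{q/2}\|F\|_2$ for $p\ge2$.

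### A.1 Adaptive Gaussian shifts

Let $\xi_1,\dots,\xi_R$ be standard Gaussian vectors, each independent of the past. Let $v_1,\dots,v_R$ be bounded predictable vectors. Define
$$M_r=\sum_{t\le r}\langle\xi_t,v_t\rangle,\qquad Q_r=\sum_{t\le r}|v_t|^2,\qquad e^{yM_r-y^2Q_r/2}=\sum_{l\ge0}y^lH_l^r.$$
Put $\Lambda=e^{yM_R-y^2Q_R/2}$ and $U=|M_R|+\sqrt{Q_R}$.

**Lemma 2.**

- *(a) $|H_l^R|\le e^4(U/2)^l$, and $\mathbb EU^p\le C_p\mathbb EQ_R^{p/2}$.*
- *(b) $H_l^r-H_l^{r-1}=\sum_{j=1}^l\frac1{j!}H_{l-j}^{r-1}\langle\mathbf H_j(\xi_r),v_r^{\otimes j}\rangle$.*
- *(c) For fixed $y$ and $K$, $\mathbb E\big|\Lambda-\sum_{l\le K}y^lH_l^R\big|\le C\,\mathbb E(|y|U)^{K+1}$.*

*Proof.* The first bound in (a) is Cauchy's estimate on the circle $|y|=2/U$. The second is the Burkholder–Davis–Gundy inequality, with the $\xi_r$ viewed as Brownian increments. Multiplying generating functions gives (b).

For (c), let $X$ be the remainder. If $|y|U\le1$, part (a) gives $|X|\le C(|y|U)^{K+1}$. Otherwise, (a) and $\Lambda\ge0$ give $X\ge-C(|y|U)^{K+1}$. Finally, (b) and $\mathbb E\Lambda=1$ show that $\mathbb EX=0$, so $\mathbb E|X|=2\mathbb EX_-$. ∎

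### A.2 Testing alignment

**Lemma 3.** *Let $m$ be a fixed polynomial whose Hermite coefficients of orders $1,\dots,\lambda-1$ vanish. For $F\in L^2$, let $\mathcal G[F](w)$ be the spherical gradient of $w\mapsto\mathbb E[m(\langle w,z\rangle)F(z)]$. Then $|\mathcal G[F]|\le C\|F\|_2$.*

*Moreover, for $\mu\in[d^{-1/2},1]$ there is a smooth function $T\ge1$ on the sphere, determined by $(m,F,\mu)$, such that*
$$|\mathcal G[F]|^2\le\mu^{\lambda-1}\|F\|_2^2\,T,\qquad|\nabla\log T|\le2\mu^{-1/2},\qquad\mathbb P(T(w)>C_0)\le e^{-d\mu}.$$
*Here $w$ is uniform, and $C_0$ depends only on $m$.*

*Proof.* Assume $\|F\|_2=1$. Up to an additive constant, the function being differentiated is a finite sum $\sum_{j\ge\lambda}\langle B_j,w^{\otimes j}\rangle$, with $B_j$ symmetric and $|B_j|\le C$. Its Euclidean gradient $g$ is bounded on the sphere, which proves the first claim. Set
$$T=1+\mu^{1-\lambda}\sum_{i\ge0}\mu^i|\nabla^ig|^2.$$
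The first inequality is immediate. The second follows from $|\nabla|\nabla^ig|^2|\le2|\nabla^ig||\nabla^{i+1}g|$ and Cauchy–Schwarz.

For the third, let $G$ be a standard Gaussian vector and put $p=d\mu\ge\sqrt d$. The tensor $G^{\otimes t}$ is a fixed linear combination of the symmetrizations of $\mathbf H_{t-2a}(G)\otimes I^{\otimes a}$. Since $|I^{\otimes a}|=d^{a/2}$, hypercontractivity gives
$$\|B_j[G^{\otimes t}]\|_p\le C\sum_ap^{t/2-a}d^{a/2}\le Cp^{t/2}.$$
The length and direction of $G$ are independent, and $\||G|^t\|_p\ge d^{t/2}$. Hence $B_j[w^{\otimes t}]$ has $L^p$ norm at most $C\mu^{t/2}$ on the sphere. Taking $t=j-1-i$ shows that $\sqrt T$ has bounded $L^p$ norm. Markov's inequality finishes the proof. ∎

### A.3 Comparing two halves of the noise

**Lemma 4.** *Let $\Pi$ be a vector-valued polynomial of degree at most $K$, let $\Delta$ be standard Gaussian, and let $t\ge1$. For every $p\ge2$, with probability at least $1-C_{K,p}t^{-p}$,*
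$$|\Pi(\Delta)|^2\le C_Kt^{2K+2}\sum_{i=0}^K|(\nabla^i\Pi)(-\Delta)|^2.$$

*Proof.* Put $B_i=\mathbb E\nabla^i\Pi$, so that $\|\Pi\|_2^2=\sum_i|B_i|^2/i!$. Choose $i$ to maximize $t^i|B_i|$. Then
$$\|\Pi\|_2\le Ct^K|B_i|,\qquad\|\nabla^i\Pi-B_i\|_2\le C|B_i|/t.$$
By hypercontractivity and Markov's inequality, both $|\Pi(\Delta)|\le t\|\Pi\|_2$ and $|(\nabla^i\Pi)(-\Delta)|\ge|B_i|/2$ hold with the stated probability. ∎

### A.4 From Fisher information to localization

The next lemma is a standard use of a log-Sobolev inequality; see [14].

**Lemma 5.** *Let $w$ be uniform on the sphere, let $Y$ have a density $p_w$ smooth in $w$, and put $\mathcal J=\mathbb E|\nabla_w\log p_w(Y)|^2$. If $\mathcal B(Y)\subset\mathbb S^{d-1}$ always has measure at most $e^{-t}$, then*
$$\mathbb P(w\in\mathcal B(Y))\le(\mathcal J/d+1)/t.$$

*Proof.* The sphere satisfies $\mathrm{Ent}(g^2)\le\frac2{d-1}\mathbb E|\nabla g|^2$ [15]. Apply this to $w\mapsto\sqrt{p_w(Y)}$ and integrate over $Y$. This gives $I(w;Y)\le\mathcal J/(2d-2)$. Data processing for the event $\{w\in\mathcal B(Y)\}$ gives $I(w;Y)\ge t\,\mathbb P(w\in\mathcal B(Y))-\log2$. ∎

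## Appendix B. Proof of the Main Results

### B.1 Proof of Theorem 2

Write $w=w^\star$, $x_i=\langle w,z_i\rangle$ and $\varepsilon^2=D/b\le d^{-\delta}$. Define
$$m_l(x)=\mathbb E_\zeta(h(x)+\tau\zeta)^l,\qquad\lambda_l=\min_{k\le l}\ell_k,\qquad\Gamma=\max_k\varepsilon^{2(k-1)}\mu^{\ell_k-1}.$$
Lemma 3 applies to $m_l$ with $\lambda=\lambda_l$. Call the resulting operator $\mathcal G_l$. We have $\varepsilon^{2(l-1)}\mu^{\lambda_l-1}\le\Gamma$, and (2) reads
$$nD\Gamma\le d^{2-\delta}\mu.\tag{3}$$
A large constant integer $K$ will be fixed in Step 3.

**Step 1: extracting isotropic noise.** Fix a batch and number its samples $1,\dots,b$. We use the small-ball method [16]. By Paley–Zygmund and Assumption 2(1), $\mathbb P(|F|\ge\|F\|_2/2)\ge c$ for all $F\in\mathcal F$. Since $b/D\to\infty$, the VC inequality gives, with probability at least $1-e^{-cb}$,
$$\tau^2\sum_{i=2}^bF(z_i)^2\ge2\kappa^2\|F\|_2^2\quad\text{for all }F\in\mathcal F,\tag{4}$$
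where $\kappa^2=c'b$. Call this event $\mathcal E^-$. Let $\mathcal E\supset\mathcal E^-$ be the same event with the sum starting at $i=1$.

At visit $r$, the span of the features queried on this batch gains at most $P$ dimensions. Extend its $L^2$-orthonormal basis, and list the new basis functions in a vector $e_r(z)\in\mathbb R^P$, padded with zeros. By Assumption 2(2), linear relations that hold in $L^2$ hold pointwise. We may therefore assume that the visit returns $\sum_iy_ie_r(z_i)$.

Replace this answer by
$$\sum_ih(x_i)e_r(z_i)+N(e_r)+\kappa\xi_r+\kappa\xi_r',\tag{5}$$
where $\xi_r,\xi_r'$ are fresh independent standard Gaussian vectors. Outside $\mathcal E$, set $N=0$. On $\mathcal E$, let $N$ be a centered Gaussian linear functional, sampled sequentially, with covariance
$$\tau^2\sum_iF(z_i)F'(z_i)-2\kappa^2\langle F,F'\rangle_{L^2}.$$
This form is positive semidefinite on every span that the learner can produce.

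Given inputs in $\mathcal E$, the original and new answers have the same Gaussian law for each fixed list of features, apart from padded coordinates, which the learner ignores. So each answer has the same conditional law given the previous ones. Making this replacement in all batches changes the law of $(w,\hat w)$ by a negligible amount.

**Step 2: the referee.** For each batch, apply the notation of A.1 with $v_r=e_r(z)/\kappa$. The objects $M_r,Q_r,H_l^r,U$ become functions of $z$. Let $H_l'^{\,r}$ denote the version built from $\xi'$. Visits that are not answered have $v_r=0$.

Assumption 2(1) gives $\|Q_r\|_p\le C_p\varepsilon^2$. By Lemma 2(a), for a fresh input $z$,
$$\mathbb E\,U(z)^p\le C\varepsilon^p,\qquad\mathbb E|H_l^r(z)|^p+\mathbb E|H_l'^{\,r}(z)|^p\le C\varepsilon^{lp}.\tag{6}$$

Before visit $r$ is answered, a referee considers every $0\le i<l\le K$ and every nonzero function
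$$F=H_i'^{\,r-1}\times\big(\text{a product of }l-i\text{ coordinates of }e_1,\dots,e_r\big).\tag{7}$$
For each one in turn, it computes the statistic $T$ of Lemma 3 for $(m_l,F,\mu)$. It then halts the whole run with probability $\pi$, where
$$\frac{\pi}{1-\pi}=\Big(\frac{T(w)}{2C_0}\Big)^{d^{1/8}}.$$
There are polynomially many tests. Except with negligible probability, therefore,
$$\text{a halting test has }T(w)>C_0,\qquad\text{every passed test has }T(w)\le4C_0.\tag{8}$$

The *record* $Y$ consists of the learner's seed, the answers, the vectors $\xi'$ and the referee's coin flips, up to the halt. It determines all the functions $T$. Its density is a product of a factor independent of $w$, one factor for the coins, and one factor per batch. The factor of a batch is the density of its answers given $\xi'$, with the features frozen at their realized values.

The score of the coins is a martingale, and the run halts at most once. Its second moment is thus at most
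$$\frac{4d^{1/4}}\mu\,\mathbb E\sum\pi(1-\pi)\le4d.$$

The scores of different batches are orthogonal. To see this, give each batch its own target, and differentiate the identity "total mass equals one" in two of these targets. Writing $S^B$ for the score of batch $B$, we obtain
$$\mathcal J\le8d+2\sum_B\mathbb E|S^B|^2.\tag{9}$$

**Step 3: the score of one batch.** Fix $w$, a batch, and a unit vector $a\perp w$. Differentiating the Gaussian density of $\xi$ in (5) gives the score in direction $a$:
$$S_a=\mathbb E\Big[\sum_ih'(x_i)\langle a,z_i\rangle M_R(z_i)\,\Big|\,Y\Big].$$
By Assumption 2(2), this sum and each of its terms have fourth moment at most $d^{C_1}$. The constant $C_1$ does not depend on $K$.

Put $\Xi=d^{(C_1+A)/2}$ and $g=S_a\mathbf 1\{|S_a|\le\Xi\}$, which is a function of the record. Then $\mathbb ES_a^2\le\mathbb Eg^2+d^{-A}$. By symmetry between the samples,
$$\mathbb Eg^2=\mathbb E[gS_a]=b\,\mathbb E\big[g\,h'(x_1)\langle a,z_1\rangle M_R(z_1)\big].\tag{10}$$
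The contribution of the complement of $\mathcal E^-$ is negligible.

On $\mathcal E^-$ we can realize $N(F)$ as $N^-(F)+\tau\zeta_1F(z_1)$, where the covariance of $N^-$ omits sample $1$. Let $\mathbb E^-$ denote expectation, restricted to $\mathcal E^-$, over the run that omits this sample and uses $N^-$. Statements (6) and (8) also hold for that run.

Restoring a sample $(z,y)$ shifts each $\xi_r$ by $yv_r(z)$, so the likelihood ratio is $\Lambda$. Write $x=\langle w,z\rangle$ and $y=h(x)+\tau\zeta$. Up to a negligible error, (10) equals
$$b\,\mathbb E^-\mathbb E_{z,\zeta}\big[g\,h'(x)\langle a,z\rangle(M_R-yQ_R)\Lambda\big]=b\,\mathbb E^-\mathbb E_{z,\zeta}[g\,s_a\Lambda],$$
where $s_a=\tau^{-1}\zeta h'(x)\langle a,z\rangle$. The equality is Gaussian integration by parts in $\zeta$, since $(M_R-yQ_R)\Lambda=\partial_y\Lambda$.

The same integration by parts gives $\mathbb E_{z,\zeta}[s_ay^lF(z)]=\langle a,\mathcal G_l[F]\rangle$. Define
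$$W=b\sum_{l=1}^K\mathcal G_l[H_l^R].$$
Lemma 2(c) and (6) now yield
$$\mathbb Eg^2\le\mathbb E^-[g\langle a,W\rangle]+Cb\,\Xi\,\varepsilon^{K+1}.\tag{11}$$

We also have $\mathbb Eg^2\ge\mathbb E^-\mathbb E_{z,\zeta}[g^2\Lambda]$, and $\Lambda\ge e^{-2}$ when $|y|U\le1$. By (6) and Markov's inequality,
$$\mathbb E^-g^2\le e^2\,\mathbb Eg^2+C\,\Xi^2\varepsilon^{K+1}.\tag{12}$$

Choose $K$ so that $d^A\,\Xi^2d^{-\delta(K+1)/2}\le d^{-A}$. In (11), use $g\langle a,W\rangle\le g^2/(2e^2)+e^2\langle a,W\rangle^2/2$, and then apply (12). Summing over an orthonormal basis of $w^\perp$ gives
$$\mathbb E|S^B|^2\le e^2\,\mathbb E^-|W|^2+Cd^{1-A}.\tag{13}$$

**Step 4: using the tests.** For $\mathbf s\in[P]^j$, write $e_{r,\mathbf s}=e_{r,s_1}\cdots e_{r,s_j}$. Let $\mathcal A_r$ be the event that visit $r$ is answered. The terms in Lemma 2(b) are orthogonal across $r$ and $j$, so
$$\mathbb E^-|\mathcal G_l[H_l^R]|^2=\sum_{r\le R}\sum_{j=1}^l\frac{\kappa^{-2j}}{j!}\sum_{\mathbf s\in[P]^j}\mathbb E^-\Big[\mathbf 1_{\mathcal A_r}\big|\mathcal G_l[H_{l-j}^{r-1}e_{r,\mathbf s}]\big|^2\Big].\tag{14}$$

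Fix one term. Continue the learner's run past any halt, on the same probability space. This continued run depends on $(\xi,\xi')$ only through $\xi+\xi'$. Conditionally on the run and on these sums, $\Delta=(\xi-\xi')/\sqrt2$ is therefore standard Gaussian.

Under this conditioning,
$$\Pi(\Delta)=\mathcal G_l[H_{l-j}^{r-1}e_{r,\mathbf s}]$$
is a polynomial of degree at most $K$. Replacing $\Delta$ by $-\Delta$ exchanges $H$ and $H'$. Differentiating $H_i^{r-1}$ in one coordinate of $\xi$ gives $H_{i-1}^{r-1}$ times the corresponding feature, divided by $\kappa$. Thus every nonzero entry of $(\nabla^i\Pi)(-\Delta)$ equals $(\sqrt2\kappa)^{-i}\mathcal G_l[F]$ for a function $F$ in the list (7).

There are at most $D^i$ such entries. On $\mathcal A_r$ and the event (8), Lemma 3 and Hölder's inequality give
$$|(\nabla^i\Pi)(-\Delta)|^2\le C\mu^{\lambda_l-1}\varepsilon^{2i}\,\big\|H_{l-j-i}'^{\,r-1}\big\|_4^2.$$

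Apply Lemma 4 with $t^{2K+2}=d^{\delta/4}$, and take expectations using (6). The exceptional events have negligible probability. They contribute a negligible amount, by Cauchy–Schwarz, (6) and $|\mathcal G_l[F]|\le C\|F\|_2$. Each expectation on the right side of (14) is therefore at most
$$Cd^{\delta/4}\mu^{\lambda_l-1}\varepsilon^{2(l-j)}.$$
Since $RP^j\kappa^{-2j}\le C\varepsilon^{2j}$ and $b\varepsilon^2=D$, we conclude that
$$\mathbb E^-|W|^2\le Cd^{\delta/4}b^2\sum_{l\le K}\varepsilon^{2l}\mu^{\lambda_l-1}\le Cd^{\delta/4}\,bD\Gamma.\tag{15}$$

**Step 5: conclusion.** There are $n/b\le d^A$ batches. Combining (3), (9), (13) and (15) gives
$$\mathcal J\le Cd+Cd^{\delta/4}nD\Gamma\le Cd^{2-3\delta/4}\mu.$$
We apply Lemma 5 twice.

First, let $\mathcal B(Y)=\{T>C_0\}$ for the halting test, and let it be empty if there is no halt. Its measure is at most $e^{-d\mu}$. Together with (8), this shows that the run halts with probability $O(d^{-3\delta/4})$.

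Second, for runs that do not halt, let $\mathcal B(Y)=\{w:\langle\hat w,w\rangle^2\ge d^{-\delta/2}\mu\}$. Its measure is at most $2\exp(-d^{1-\delta/2}\mu/2)$, so it contains $w^\star$ with probability $O(d^{-\delta/4})$. Adding the two bounds proves the theorem. ∎

### B.2 Proof of Theorem 3

Let $k_0$ be the first index at which $\ell_k$ is minimal. For $k\le k_0$ and $0\le2j\le\ell_k-1$, define
$$\phi_{kj}(w,z)=d^{-j/2}\,\mathbf H_{\ell_k}(z)\big[I^{\otimes j}\otimes w^{\otimes(\ell_k-1-2j)}\big]\in\mathbb R^d.$$
These are partial traces, as used in [4, 5]. For unit vectors $w$ and $u$, we have $\|\langle u,\phi_{kj}\rangle\|_2\le C$ and
$$\mathbb E[y^k\phi_{kj}]=c_k\,d^{-j/2}\langle w,w^\star\rangle^{\ell_k-1-2j}\,w^\star,\qquad c_k=\mathbb E[y^k\mathrm{He}_{\ell_k}(x)].\tag{16}$$
If $\ell_i>\ell_k$ for all $i<k$, then $c_k=\mathbb E[h^k\mathrm{He}_{\ell_k}]\ne0$.

**The network.** Fix integers $q>2k_0\deg h+\max_{k\le k_0}\ell_k$ and $N\ge\alpha(\beta)+\delta$. For $s\le d'=\lfloor d/2\rfloor$, put
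$$\chi_s(z)=\frac{(z_{2s-1}+\mathrm iz_{2s})^q}{\sqrt{2^qq!}},\qquad V=\frac1{d'}\sum_s|\chi_s|^2,\qquad J=\sum_{t<N}(1-V)^t.$$
The $\chi_s$ are independent and orthonormal. Hence $\|V-1\|_p\le C_pd^{-1/2}$, and $\|JV-1\|_p\le C_pd^{-N/2}$.

The parameters are $\theta\in\mathbb C^{d'}$ and $w,u_{kj}\in\mathbb R^d$. With $\theta\cdot\chi=\sum_s\theta_s\chi_s$, define
$$f=\operatorname{Re}(\theta\cdot\chi)+\sum_{k,j}\operatorname{Re}\big[(J\,\theta\cdot\chi)^{k-1}\big]\langle u_{kj},\phi_{kj}(w,z)\rangle.$$
This is a real polynomial of bounded degree with $O(d)$ parameters. All visits are made at $u_{kj}=0$.

The first visit to a batch is at $\theta=0$. Its $\theta$-block returns $\sum_iy_i\overline{\chi(z_i)}$. The second visit is at the look-ahead point $\tilde\theta=\frac1{d'}\sum_iy_i\overline{\chi(z_i)}$. With $\tilde y(z)=J(z)\,\tilde\theta\cdot\chi(z)$, its $u_{kj}$-block returns $b$ times
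$$\widehat G=\frac1b\sum_iy_i\operatorname{Re}\big[\tilde y(z_i)^{k-1}\big]\phi_{kj}(w,z_i).$$

**Lemma 6.** *For unit vectors $w$ and $u$, the estimator $\langle u,\widehat G\rangle$ of $\mathbb E[y^k\langle u,\phi_{kj}\rangle]$ has bias $O(d^{-N/2})$ and variance at most $C(1+b/d)^{k-1}/b$.*

*Proof.* Rotate all planes $(z_{2s-1},z_{2s})$ by the same angle $t$. Say that a function has *charge* $\nu$ if this multiplies it by $e^{\mathrm i\nu t}$. Functions of nonzero charge have Gaussian mean zero. Each $\chi_s$ has charge $q$, while $V$ and $J$ have charge $0$. A polynomial of degree below $q$ only contains charges in $(-q,q)$. Its product with a function whose charge is a nonzero multiple of $q$ therefore has mean zero.

Write $\phi=\langle u,\phi_{kj}\rangle$, $X_i=y_i\tilde y(z_i)^{k-1}\phi(z_i)$, and $\omega_{ii'}=\chi(z_i)\cdot\overline{\chi(z_{i'})}/d'$. Then
$$\tilde y(z_1)=J(z_1)\Big[y_1V(z_1)+\sum_{i\ne1}y_i\omega_{1i}\Big],\qquad\overline{\tilde y(z_2)}=J(z_2)\Big[y_2V(z_2)+\sum_{i\ne2}y_i\omega_{i2}\Big].$$
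Every factor $\omega_{1i}$ has charge $q$ in $z_1$, and every factor $\omega_{i2}$ has charge $-q$ in $z_2$. None of these factors has negative charge in $z_1$ or positive charge in $z_2$. Given the label noise, $y_i^a\phi(z_i)$ has degree below $q$ for $a\le2k$.

Expand $X_1$ and $X_1\overline{X_2}$. By the preceding remarks, every term containing a factor $\omega$ has mean zero. Hence
$$\mathbb EX_1=\mathbb E[y^k(JV)^{k-1}\phi],\qquad\mathbb E[X_1\overline{X_2}]=|\mathbb EX_1|^2.$$
The first identity gives the bias bound. The second shows that the $X_i$ are uncorrelated.

Given $z_1$, the terms $y_i\omega_{1i}$ with $i\ne1$ are independent and centered. By hypercontractivity, their $L^p$ norms are at most $C\sqrt{V(z_1)/d}$. The Marcinkiewicz–Zygmund inequality gives $\|\tilde y(z_1)\|_p\le C(1+b/d)^{1/2}$. Hölder's inequality then yields $\mathbb E|X_1|^2\le C(1+b/d)^{k-1}$. ∎

**The learner.** Decrease $\delta$ so that $2/\delta$ is an integer, and write $\alpha=\alpha(\beta)$. Start from a uniform unit vector $w$. Run one round for each value
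$$\mu=d^{-1-\delta/2},\ d^{-1},\ d^{-1+\delta/2},\ \dots,\ d^{-\delta/2}.$$
We show by induction that, with probability $1-o(1)$, each round starts with $\langle w,w^\star\rangle^2\ge\mu$. This holds for the first round.

Put $\bar\mu=\max(\mu,d^{-1/2})=d^{-s}$. Let $k$ be the smallest minimizer in (1) for this $s$. Then $\ell_i>\ell_k$ for all $i<k$, so $k\le k_0$ and $c_k\ne0$. Take $j=0$ if $\mu\ge d^{-1/2}$, and $j=\lfloor(\ell_k-1)/2\rfloor$ otherwise. In both cases, the mean (16) equals $\sigma w^\star$ with
$$\sigma^2\ge c\,\mu\,\bar\mu^{\ell_k-2}.$$

Average $\widehat G$ over $\lceil d^{\alpha+\delta}/b\rceil$ fresh batches, and let the new $w$ be the normalized average. By Lemma 6 and (1), the error of the average has second moment in any fixed direction at most
$$Cd^{\beta(k-1)-\alpha-\delta}\le Cd^{-1-\delta}\bar\mu^{\ell_k-2}\le C\sigma^2d^{-1-\delta}/\mu.$$
With probability $1-o(1)$, the error along $w^\star$ is at most $|\sigma|/2$, and the whole error has squared norm at most $\sigma^2d^{-3\delta/4}/\mu$. The new squared overlap is then at least
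$$\big(1+4d^{-3\delta/4}/\mu\big)^{-1}.$$
Before the last round, this exceeds $d^{\delta/2}\mu$. In the last round, it is $1-o(1)$. The number of rounds is constant, so the learner uses $O(b+d^{\alpha+\delta})$ samples. ∎

## Appendix C. Additional proofs

### C.1 Proof of Lemma 1

Suppose that $f$ has degree $q$. Let $\mathcal F$ consist of the functions
$$F=\sum_{r\le R}\langle u_r,\nabla_\theta f(\theta_r,\cdot)\rangle.$$
Condition 1 is hypercontractivity. Condition 2 follows from the Hermite expansion of $F$ and Cauchy–Schwarz.

For fixed $z$, the quantity $F(z)^2-1$ is a polynomial of degree at most $2q$ in $v=2RP$ parameters. Warren's bound says that $m\ge v$ such polynomials have at most $(Cqm/v)^v$ sign patterns [17]. Shattering $m$ points therefore forces $m\le C_qv$, which is condition 3.

For the ReLU neuron, the functions have the form
$$F=\mathbf 1\{\langle w,z\rangle>0\}\langle u,z\rangle+\mathbf 1\{\langle\tilde w,z\rangle>0\}\langle\tilde u,z\rangle.$$
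By the angle condition, $F=\langle u,z\rangle$ on a wedge whose Gaussian measure is bounded below. The same holds for $\tilde u$. Thus $\|F\|_2\ge c(|u|+|\tilde u|)$. Since $|F|\le|\langle u,z\rangle|+|\langle\tilde u,z\rangle|$, conditions 1 and 2 follow. The sets $\{|F|\ge1\}$ are Boolean combinations of a bounded number of half-spaces, so their VC dimension is $O(d)$. ∎

### C.2 Proof of Proposition 1

Let $\ell_1,\dots,\ell_k$ be the given integers, and let $L$ be their maximum. Define
$$\Psi(h)=\big(\mathbb E[h^l\mathrm{He}_j]\big)_{1\le l\le k,\ 1\le j\le L}.$$

Lyapunov's theorem states that the range of an atomless finite-dimensional vector measure is convex. Applying it repeatedly gives a partition $A_1,\dots,A_k$ of $\mathbb R$ with
$$\mathbb E[\mathbf 1_{A_r}\mathrm{He}_j]=\mathbf 1\{j=0\}/k,\qquad0\le j\le L.$$
Set $h_0=r$ on $A_r$. Then $\Psi(h_0)=0$.

The differential of $\Psi$ at $h_0$ is $g\mapsto(l\,\mathbb E[h_0^{l-1}\mathrm{He}_j\,g])_{l,j}$. The functions $h_0^{l-1}\mathrm{He}_j$ are linearly independent. Indeed, a linear relation with coefficients $c_{lj}$ restricts to a polynomial identity on each $A_r$, which has positive measure. It follows that $\sum_lc_{lj}r^{l-1}=0$ for all $r$ and $j$, and the Vandermonde determinant forces $c=0$.

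Polynomials are dense in every Gaussian $L^p$ space with $p<\infty$. Hence the differential is invertible on some $kL$-dimensional space $\mathcal V$ of polynomials. Choose polynomials $h_t\to h_0$ in $L^{2k}$.

The maps $g\mapsto\Psi(h_t+g)$ on $\mathcal V$ are polynomial, and their coefficients converge to those of $g\mapsto\Psi(h_0+g)$. By the inverse function theorem, their images contain a fixed ball around $0$ for all large $t$. For small $\eta>0$, some polynomial $h$ therefore satisfies
$$\mathbb E[h^l\mathrm{He}_j]=\eta\,\mathbf 1\{j=\ell_l\}\qquad(1\le l\le k,\ 1\le j\le L).$$
Its profile begins with $\ell_1,\dots,\ell_k$. ∎
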